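# Sharp limits on reduced long-range dependence when session lifetimes depend on on–off activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolls (2010) showed that random centering reduces the long-range dependence of Poisson sessions that carry on–off sources. If the on–off durations have tail index $\alpha$, and the lifetimes have tail index $\beta$ and are independent of the sources, the Hurst parameter is $\max\{1/2,(4-\alpha-\beta)/2\}$. Here both laws are held fixed, with power tails and $1<\alpha,\beta<2$, but a lifetime may depend on its source in any way. As the arrival rate and then the time scale tend to infinity, the attainable Hurst parameters form exactly the interval from $\max\{1/2,(3-\alpha\beta)/2\}$ to $(3-\beta)/2$. Hence the value for independent lifetimes can be lowered by at most $3/2-\sqrt2$, and a Brownian limit is possible exactly when $\alpha\beta\ge2$. The least order of the variance is found, including logarithmic factors. If the lifetime density is eventually at least a multiple of $t^{-\beta-1}$, the whole interval is attained by lifetimes that are stopping times. An example without this condition is given in which no stopping time has a smaller Hurst parameter than an independent lifetime.

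*Keywords:* Teletraffic, fractional Brownian motion, on–off process, random centering, stopping times with given distribution.

## 1 Introduction

Two constructions underlie most explanations of long-range dependence in packet traffic. One superposes permanent sources with heavy-tailed on or off periods [Taqqu, Willinger and Sherman (1997)]. The other, the infinite source Poisson model, superposes constant-rate sessions with heavy-tailed lifetimes [Kurtz (1996)]. In both, the centered workload is close to a fractional Brownian motion (fBm) when the number of sources is large enough relative to the time scale [Mikosch et al. (2002)].

Rolls (2010) placed a stationary on–off source inside each Poisson session. He subtracted from the workload what the sessions would have sent at the mean on–off rate. This "random centering" is available whenever session starts and ends are announced. Write $\alpha$ for the tail index of the on–off durations and $\beta$ for that of the lifetimes. Under regularity assumptions, and for $\alpha+\beta\ne3$, he obtained the Hurst parameter
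$$H_{\rm ind}=\max\{1/2,\ (4-\alpha-\beta)/2\}$$
in place of the usual $(3-\beta)/2$. His proof factors the covariance into a source term and a session term, which requires each lifetime to be independent of its source.

Limit theorems for very general inputs appear in Mikosch and Samorodnitsky (2007) and Leipus, Pilipauskaitė and Surgailis (2023). Particular relations between the rate and the duration of a session are studied by D'Auria and Resnick (2008) and Pilipauskaitė and Surgailis (2016). In cluster models the packets of a flow determine its duration [Hohn, Veitch and Abry (2003); Faÿ et al. (2006)]. All these results start from a specified joint law. Optimization over stopping times with a prescribed distribution has been developed for Brownian motion by Beiglböck et al. (2018) and Bayraktar and Miller (2019). We know of no earlier determination of the range of the Hurst parameter over all joint laws of a lifetime and a source.

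This paper asks how much further the reduction found by Rolls can go. The arrivals, the law of the source, the lifetime distribution and the random centering are all kept. Only the independence of lifetime and source is dropped, as it must be when sessions are closed by timeouts or by policing. For power tails with $1<\alpha,\beta<2$, and with the same order of limits, the least possible Hurst parameter is
$$H_*=\max\{1/2,\ (3-\alpha\beta)/2\}.$$
So the sum $\alpha+\beta-1$ can be replaced by the product $\alpha\beta$ and by nothing larger.

Informally, a period of length $x$ takes about $x^\alpha$ time units to appear, and a fraction $x^{-\alpha\beta}$ of the sessions must live that long. Conversely, a timeout of order $t^{1/\alpha}$ at session age $t$ removes sessions no faster than a Pareto lifetime distribution requires. Under a lower bound on the lifetime density, such a rule has the least order of variance among stopping times. Knowledge of the entire future of the source then improves the variance by a factor of order $(\log T)^{\beta-1}$ if $\alpha\beta\le2$, and by at most a constant otherwise.

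Section 2 collects notation and renewal estimates, and Section 3 defines the model. Section 4 states and proves the main results. Section 5 treats weak convergence, Section 6 gives numerical values, and Section 7 lists what remains open.

## 2 Background

Let $\{W(t),t\ge0\}$ be a stationary, right-continuous, strictly alternating on–off process, equal to 1 when on and 0 when off. Its on and off durations are positive and independent, with continuous distribution functions $F_1,F_2$ and means $\mu_1,\mu_2$. We assume
$$x^\alpha\bar F_j(x)\to\ell_j\in[0,\infty)\ \text{ as }x\to\infty,\qquad \ell_1+\ell_2>0,\qquad 1<\alpha<2. \tag{2.1}$$
Exchanging on and off only changes the sign of the centered workload, so we take $\ell_1>0$. Put $\mu=\mu_1+\mu_2$, $p=\mu_1/\mu$, $q=1-p$, $m=\min(p,q)$ and
$$X(t)=\int_0^t(W(u)-p)\,du .$$
The letters $c$ and $K$ denote positive constants that may change from line to line.

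The first switching time $\xi$ satisfies
$$P(W(0)=1,\xi>t)=\frac1\mu\int_t^\infty\bar F_1(u)\,du,\qquad P(W(0)=0,\xi>t)=\frac1\mu\int_t^\infty\bar F_2(u)\,du. \tag{2.2}$$
In particular $P(\xi>t)\sim ct^{1-\alpha}$.

Let $S_0<S_1<\cdots$ be the times at which $W$ switches on. Cycle $i$ is $[S_{i-1},S_i)$. It has on duration $U_i$, off duration $D_i$, length $\tau_i=U_i+D_i$ and centered work $Y_i=qU_i-pD_i$. We drop the index for a generic cycle. Then $EY=0$ and $|Y|\le\tau$, and (2.1) gives, for $b\ge1$,
$$P(\tau>b)\le Kb^{-\alpha},\qquad E[\tau;\tau>b]\le Kb^{1-\alpha},\qquad E[\tau(\tau\wedge b)]\le Kb^{2-\alpha}. \tag{2.3}$$

Let $\mathcal F_t$ be generated by $\{W(u),u\le t\}$ and by auxiliary randomness independent of $W$. After a switch that is a stopping time, the process is *fresh*: it begins with a full on or off period, and its durations are independent of the past. The linear bound on the renewal function gives
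$$E[\text{number of switches in }[s,s+t]\mid\mathcal F_s]\le K(1+t). \tag{2.4}$$

Write $X^0$ for the analogue of $X$ for a fresh process of either type. There is $M\ge1$ such that
$$P\Big(\sup_{u\le t}|X^0(u)|\le Mt^{1/\alpha}\Big)\ge\frac34,\qquad t\ge1. \tag{2.5}$$
Indeed, by (2.4), at most $n=\lceil Kt\rceil$ cycles begin in $[0,t]$ with probability at least $7/8$. Let $b$ be a large multiple of $t^{1/\alpha}$. By (2.3) and Kolmogorov's inequality, outside an event of probability $Knb^{-\alpha}\le1/8$, all of the first $n$ cycles have length at most $b$ and all their partial sums of centered work lie in $[-2b,2b]$. This gives the bound $3b$ for the supremum.

## 3 The model description

The lifetime distribution $G$ is continuous, with $G(0)=0$ and
$$\bar G(t)\sim\ell t^{-\beta}\ \text{ as }t\to\infty,\qquad \ell>0,\qquad1<\beta<2. \tag{3.1}$$
Conditions (2.1) and (3.1) are assumed throughout. Where stated, we also assume that on some half-line $[t_*,\infty)$, $t_*>0$, the distribution $G$ has a density $g$ with
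$$g(t)\ge ct^{-\beta-1}. \tag{3.2}$$
Pareto distributions satisfy (3.2).

A *coupling* is any joint law of $(V,W)$ in which $V$ has distribution $G$ and $W$ has the law $P_W$ described in Section 2. It is *causal* if $V$ can be realized as a stopping time of $(\mathcal F_t)$. The independent coupling is causal. Since $W$ is stationary, it gives the model of Rolls (2010).

Let $\{\Gamma_i\}$ be a Poisson process of rate $\lambda$ on $\mathbb R$, marked with independent copies $(V_i,W_i)$ of $(V,W)$. The cumulative work and the cumulative session time are
$$A_\lambda(t)=\int_0^t\sum_iW_i(u-\Gamma_i)\mathbf 1_{[\Gamma_i,\Gamma_i+V_i)}(u)\,du,\qquad B_\lambda(t)=\int_0^t\sum_i\mathbf 1_{[\Gamma_i,\Gamma_i+V_i)}(u)\,du .$$
The law of $B_\lambda$ is the same for all couplings. The randomly centered workload is
$$R_\lambda(t)=A_\lambda(t)-pB_\lambda(t)-\lambda t\,EX(V).$$
The last term makes the mean zero, and it vanishes for the independent coupling.

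We say that a coupling *has Hurst parameter* $H\in(0,1]$ if, for some positive function $a$ and some $\sigma>0$,
$$\mathcal L\lim_{T\to\infty}\ \mathcal L\lim_{\lambda\to\infty}\frac{R_\lambda(Tt)}{\sqrt\lambda\,a(T)}=\sigma Z_H(t). \tag{3.3}$$
Here $\mathcal L\lim$ denotes convergence of finite-dimensional distributions and $Z_H$ is standard fBm.

For an integrable function $h$, define the seminorm
$$\|h\|_T^2=\int_{\mathbb R}\Big(\int_s^{s+T}h(u)\,du\Big)^2ds=\iint h(t)h(u)\,(T-|t-u|)_+\,dt\,du. \tag{3.4}$$
If $|h|\le1$ and $h$ vanishes outside an interval of length $z$, then
$$\|h\|_T^2\le Tz(z\wedge T). \tag{3.5}$$
Let $f=(W-p)\mathbf 1_{[0,V)}$. Campbell's formula shows that
$$v(T):=\lambda^{-1}\operatorname{Var}R_\lambda(T)=E\|f\|_T^2 .$$

## 4 Main results

The first theorem identifies all Hurst parameters that can occur.

**Theorem 4.1.** *A coupling with Hurst parameter $H$ exists if and only if*
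$$\max\Big\{\frac12,\frac{3-\alpha\beta}2\Big\}\le H\le\frac{3-\beta}2 .$$
*If (3.2) holds, every such $H$ is attained by a causal coupling. If (3.2) holds and $\alpha\beta>2$, some causal coupling satisfies (3.3) with $H=1/2$ and $a(T)=\sqrt T$.*

The second gives the least order of the variance, whether or not a limit exists. Put
$$\Psi(T)=\begin{cases}T^{3-\alpha\beta},&\alpha\beta<2,\\ T\log T,&\alpha\beta=2,\\ T,&\alpha\beta>2,\end{cases}\qquad\qquad \Phi(T)=\begin{cases}\Psi(T)(\log T)^{1-\beta},&\alpha\beta\le2,\\ T,&\alpha\beta>2.\end{cases}$$

**Theorem 4.2.** *There are $c,T_0>0$, depending only on $F_1$, $F_2$ and $G$, with the following properties.*

*(a) Every coupling has $v(T)\ge c\,\Phi(T)$ for all $T\ge T_0$. Some coupling has $v(T)=O(\Phi(T))$.*

*(b) Every causal coupling has $v(T)\ge c\,\Psi(T)$ for all $T\ge T_0$. If (3.2) holds, some causal coupling has $v(T)=O(\Psi(T))$.*

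The third shows that (3.2) cannot be omitted. Its lifetime distribution meets the hypotheses of Rolls (2010).

**Theorem 4.3.** *For each $\beta\in(1,2)$ there is a Lipschitz continuous $G$ satisfying (3.1) for which every causal coupling has*
$$v(T)\ge c\,T^{4-\alpha-\beta}(\log T)^{1-\beta}$$
*for large $T$. For this $G$, no causal coupling has a Hurst parameter below $H_{\rm ind}$.*

Section 4.1 reduces (3.3) to a question about $v$, and Section 4.2 proves the lower bounds. Section 4.3 gives a variance estimate, which is applied to a causal construction in Section 4.4 and to an anticipating one in Section 4.5. The proofs are completed in Section 4.6.

### 4.1 Limit results for the workload

The following argument is standard for Poisson shot noise.

**Lemma 4.1.** *A coupling has Hurst parameter $H$ if and only if $v$ is regularly varying at infinity with index $2H$. In that case one may take $a(T)=\sqrt{v(T)}$.*

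*Proof.* Fix finitely many real $\theta_j$ and $t_j\ge0$, and let $h(s)=\sum_j\theta_j\int_s^{s+Tt_j}f(u)\,du$. Then $|h|\le KT$. For $w>0$,
$$\log E\exp\Big(\frac iw\sum_j\theta_jR_\lambda(Tt_j)\Big)=\lambda E\int\Big(e^{ih/w}-1-\frac{ih}w\Big)ds=-\frac{\lambda(1+O(T/w))}{2w^2}\,E\int h^2\,ds .$$
So, as $\lambda\to\infty$, the process $R_\lambda/\sqrt\lambda$ converges to a centered Gaussian process $Z$ with stationary increments and covariance $\frac12(v(s)+v(t)-v(|t-s|))$. Centered Gaussian vectors converge exactly when their covariances do. Hence (3.3) is equivalent to $v(Tt)/a(T)^2\to\sigma^2t^{2H}$ for all $t>0$. ∎

The same calculation gives the same limit when $\lambda$ and $T$ grow together with $\lambda v(T)/T^2\to\infty$.

### 4.2 Lower bounds for the variance

We first show that no history of the source can rule out a large increment. The proof is a conditional form of the usual single big jump argument.

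**Lemma 4.2.** *Let $\delta=mq/48$. There is $c_0>0$ such that, for all large $T$, all $s\ge0$ and all $x\in[MT^{1/\alpha},\delta T]$,*
$$P\big(|X(s+T)-X(s)|>x\mid\mathcal F_s\big)\ge c_0Tx^{-\alpha}.$$

*Proof.* Note that $Tx^{-\alpha}\le1$. Write $\Delta=X(s+T)-X(s)$. Let $s'$ be the first switch after $s$, put $L=s+T-s'$, and condition on $\mathcal F_{s'}$. If $L\le mT/4$, then
$$|\Delta|\ge m(T-mT/4)-mT/4\ge mT/2>x .$$

Otherwise $\Delta=y+X^0(L)$, where $y$ and $L\in(mT/4,T]$ are known. If $|y|>2x$, then (2.5) gives $|\Delta|>x$ with probability at least $3/4$.

Suppose that $|y|\le2x$. Let $\sigma_i$ be the start of the $i$th on period of the fresh process. For $i\le L/(4\mu)$, let $\mathcal E_i$ be the event that

1. $\sigma_i\le L/2$ and $|X^0|\le x$ on $[0,\sigma_i]$;
2. the $i$th on period is longer than $6x/q$;
3. for $T$ time units after this period ends, $X^0$ stays within $x$ of its value at the end of the period.

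By the law of large numbers and (2.5), the first condition has probability at least $1/2$ for large $T$, uniformly in $i$. Regeneration then gives $P(\mathcal E_i)\ge\frac38\bar F_1(6x/q)$. These events are disjoint, since on $\mathcal E_i$ the process $X^0$ exceeds $x$ before $\sigma_{i+1}$. Their union therefore has probability at least $cTx^{-\alpha}$. Finally, $6x/q\le L/2$, so on $\mathcal E_i$ we have $X^0(L)\ge-x+6x-x$ and hence $\Delta\ge2x$. ∎

**Lemma 4.3.** *The lower bounds of Theorem 4.2 hold.*

*Proof.* We begin with a linear bound. By (2.2) and (3.1), we can choose $0<z_1<z_2$ such that $G(z_1)$ and $\bar G(z_2)$ are each at most $P(\xi>z_2)/4$. Under any coupling, the event $\{z_1<V\le z_2<\xi\}$ has probability at least $P(\xi>z_2)/2$. On this event $\|f\|_T^2\ge(T-z_2)m^2z_1^2$. Thus $v(T)\ge cT$ for $T\ge2z_2$, which settles the case $\alpha\beta>2$.

Now let $\alpha\beta\le2$. For $s\in[0,T)$, divide $[s,\infty)$ into consecutive blocks of length $T$. Call a block *$x$-large* if the increment of $X$ over it exceeds $x$ in absolute value. Let $N(s,x)$ count the $x$-large blocks contained in $[0,V]$. By (3.4),
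$$v(T)\ge\int_0^T\int_{MT^{1/\alpha}}^{\delta T}2x\,EN(s,x)\,dx\,ds. \tag{4.1}$$

Fix $s$ and $x$ in this range. For $t\ge4T$, the interval $[t,2t]$ contains $n\ge t/(2T)$ blocks. Let $N_t$ be the number of these that are $x$-large; it depends on $W$ alone. With $\theta=c_0Tx^{-\alpha}$, Lemma 4.2 and successive conditioning give
$$E[e^{-N_t}\mid\mathcal F_t]\le\big(1-(1-e^{-1})\theta\big)^n\le e^{-n\theta/2}.$$
By Markov's inequality, with $c_1=c_0/8$,
$$P(N_t\le c_1tx^{-\alpha}\mid\mathcal F_t)\le\exp(-c_1tx^{-\alpha}). \tag{4.2}$$
Also $N(s,x)\ge N_t$ on $\{V>2t\}$.

*Arbitrary couplings.* Take $t=(5/c_1)x^\alpha\log x$. The right side of (4.2) is $x^{-5}$. Since $\alpha\beta\le2$, this is at most $\bar G(2t)/2$ for large $T$. Hence
$$EN(s,x)\ge\tfrac52(\log x)\,\bar G(2t)\ge cx^{-\alpha\beta}(\log x)^{1-\beta}.$$

*Causal couplings.* Take $t=Kx^\alpha$, with $K\ge4$ so large that the right side of (4.2) is at most $1/8$. Now $\{V>t\}\in\mathcal F_t$, and $\bar G(2t)\ge\bar G(t)/4$ for large $T$. Therefore
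$$EN(s,x)\ge P(V>2t)-P(V>t,\,N_t=0)\ge\bar G(t)/8\ge cx^{-\alpha\beta}.$$

Inserting these two estimates in (4.1) gives $c\,\Phi(T)$ and $c\,\Psi(T)$, respectively. ∎

**Remark.** These proofs also apply if the centering rate $p$ is replaced by any deterministic function of the session age with values in $[m,1-m]$, for some $m>0$. The number $y$ in Lemma 4.2 absorbs the change. So retuning the rate in this way does not evade the bounds. They are not claimed for centerings that may depend arbitrarily on $V$, whose digits could encode the path of $W$.

### 4.3 Variance of a session with short cycles

The next lemma is stated under a general probability measure, because it will also be used after a change of measure.

**Lemma 4.4.** *Let $T\ge1$. Let $(\mathcal G_i)_{i\ge0}$ be a filtration to which $S_0$ and the cycles are adapted, and let $V$ be a finite random time. Suppose that $J_i=\mathbf 1\{S_{i-1}<V\}$, $b_i\ge1$ and $\rho_i\in[-1,1]$ are $\mathcal G_{i-1}$-measurable, and put $\hat b_i=b_i\wedge T$. Assume that on $\{J_i=1\}$:*

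*(i) the law of $(U_i,D_i)$ given $\mathcal G_{i-1}$ has density at most $K_0$ with respect to $F_1\times F_2$;*

*(ii) $(S_i\wedge V)-S_{i-1}\le b_i$;*

*(iii) $E[(Y_i-\rho_i\tau_i)\mathbf 1\{\tau_i\le\hat b_i\}\mid\mathcal G_{i-1}]=0$.*

*Let $\rho=\sum_i\rho_i\mathbf 1_{[S_{i-1},S_i\wedge V)}$. Then*
$$E\big\|(W-p)\mathbf 1_{[S_0,V)}-\rho\big\|_T^2\le KT\,E\sum_iJ_i\hat b_i^{\,2-\alpha},$$
*where $K$ depends only on $K_0$, $F_1$ and $F_2$.*

*Proof.* Put $f_i=(W-p-\rho_i)\mathbf 1_{[S_{i-1},S_i\wedge V)}$ and
$$x_i(s)=\int_s^{s+T}f_i(u)\,du,\qquad z_i(s)=J_i\,\mathbf 1\{s\le S_{i-1}<s+T\}\,(Y_i-\rho_i\tau_i)\,\mathbf 1\{\tau_i\le\hat b_i\}.$$
By (ii), a cycle contained in both $[s,s+T]$ and $[0,V]$ has length at most $\hat b_i$. Consequently $x_i(s)=z_i(s)$ unless $(S_{i-1},S_i)$ contains one of the points $s$, $s+T$ and $V$. At most three indices are exceptional, so
$$\Big(\sum_ix_i(s)\Big)^2\le2\Big(\sum_iz_i(s)\Big)^2+12\sum_i\big(x_i(s)^2+z_i(s)^2\big).$$
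By (iii), the $z_i(s)$ are bounded martingale differences. Orthogonality and Fatou's lemma give $E(\sum_iz_i(s))^2\le\sum_iEz_i(s)^2$.

Both $\int x_i(s)^2ds$ and $\int z_i(s)^2ds$ are at most $4TJ_i\tau_i(\tau_i\wedge\hat b_i)$. For the first integral this follows from (3.5) and (ii). Conditioning on $\mathcal G_{i-1}$ and using (i) and (2.3) completes the proof. ∎

### 4.4 A causal inspection rule

Assume (3.2). For constants $\kappa\ge1$ and $t_0\ge1$ to be chosen, define
$$d_k=\kappa t_k^{1/\alpha},\qquad t_{k+1}=t_k+d_k,\qquad I_k=(t_k,t_{k+1}].$$
Call $I_k$ *frozen* if $W$ does not switch in it. The rule is as follows, with all random choices made independently.

- With probability $G(t_1)$, the lifetime is drawn from $G$ conditioned on $(0,t_1]$.
- A session still alive at age $t_k$, $k\ge1$, is *marked* if $I_{k-1}$ was frozen. If $I_{k-1}$ was not frozen, it is marked with probability $\theta_k$.
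- A session marked at age $t_k$ ends at an age drawn from $G$ conditioned on $I_k$.

The resulting lifetime is a stopping time. Matching a prescribed law one interval at a time is a familiar device for inverse first passage problems [Anulova (1980)]. What must be checked here is that the frozen sessions never exceed the mass available.

**Lemma 4.5.** *The constants $\kappa$, $t_0$ and $\theta_k\in[0,1]$ can be chosen so that $V$ has distribution $G$. Then $v(T)=O(\Psi(T))$. If $\alpha\beta>2$, then $v(T)/T$ has a finite positive limit.*

*Proof.* *The distribution.* Given $\kappa$, take $t_0\ge t_*$ so large that $d_k\le t_k$ for all $k$. Then $t_{k+1}\le2t_k$ and $d_{k+1}\le2d_k$.

Suppose inductively that $P(V>t_j)=\bar G(t_j)$ for $j\le k$. As $\theta_k$ increases from 0 to 1, the probability of marking at $t_k$ increases continuously from
$$\phi_k=P(V>t_k,\ I_{k-1}\text{ is frozen})$$
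to $\bar G(t_k)$. It therefore suffices to show that $\phi_k\le G(t_{k+1})-G(t_k)$.

Let $k\ge2$. A session counted in $\phi_k$ was alive at $t_{k-2}$ and was not marked at $t_{k-1}$. So $I_{k-2}$ contains a switch, and the last such switch begins a period longer than $d_{k-1}$. By (2.4) and regeneration,
$$\phi_k\le K\bar G(t_{k-2})(1+d_{k-2})\,d_{k-1}^{-\alpha}\le Kt_k^{-\beta}d_k^{1-\alpha}=K\kappa^{-\alpha}d_kt_k^{-\beta-1}.$$
The final bound also holds for $k=1$, since $\phi_1=\bar G(t_1)P(\xi>d_0)$ by stationarity. On the other hand, (3.2) gives $G(t_{k+1})-G(t_k)\ge cd_kt_k^{-\beta-1}$. These constants $K$ and $c$ do not depend on $\kappa$ or $t_0$, so a large $\kappa$ works.

*The variance.* Consider a period that begins by time $t_j$. Either it ends by $t_{j+1}$, or $I_j$ is frozen and the session ends by $t_{j+2}$. Hence the part of a cycle inside the session ends by $t_{j+4}$ if the cycle begins by $t_j$. Likewise $S_0\wedge V\le t_4$. Condition (ii) of Lemma 4.4 therefore holds with
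$$b_i=b(S_{i-1}),\qquad b(t)=K_1(1+t)^{1/\alpha},$$
for a large constant $K_1$. Take $\mathcal G_i=\mathcal F_{S_i}$, and let $\rho_i$ be the value of $E[Y;\tau\le x]/E[\tau;\tau\le x]$ at $x=\hat b_i$. For large $K_1$ and $T$ the denominator is bounded away from zero. Conditions (i) and (iii) hold, and $|\rho_i|\le1\wedge K\hat b_i^{1-\alpha}$ by (2.3).

Put $\hat b(t)=b(t)\wedge T$. On $[S_{i-1},S_i\wedge V)$ we have $\hat b(t)\le K\hat b_i$, and so
$$|\rho(t)|\le K\hat b(t)^{1-\alpha}\mathbf 1\{0\le t<V\}.$$
The function $\hat b$ is nondecreasing, and $\hat b(u)\ge u^{1/\alpha}$ for $u\le T$. Thus
$$\int_{(t-T)_+}^t\hat b(u)^{1-\alpha}du\le\int_0^{t\wedge T}u^{1/\alpha-1}du\le\alpha\hat b(t).$$
By (3.4),
$$E\|\rho\|_T^2\le KT\int_0^\infty\bar G(t)\,\hat b(t)^{2-\alpha}dt .$$
Since $V$ is a stopping time, (2.4) gives
$$E\sum_iJ_i\hat b_i^{\,2-\alpha}\le K\sum_{n\ge0}\bar G(n)\,\hat b(n+1)^{2-\alpha}.$$
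The interval $[0,S_0\wedge V)$ contributes $O(T)$ by (3.5). Combining these bounds with Lemma 4.4,
$$v(T)\le KT\int_1^\infty t^{-\beta}(t^{1/\alpha}\wedge T)^{2-\alpha}dt\le KT\Big(\int_1^Tx^{1-\alpha\beta}dx+T^{2-\alpha\beta}\Big)=O(\Psi(T)).$$

*The case $\alpha\beta>2$.* Fix $n\ge1$, and let $S'$ be the first of the $S_i$ after time $n$. Apply the same estimates only to the cycles from $S'$ on. This gives
$$E\|(W-p)\mathbf 1_{[S',V)}\|_T^2\le KTn^{2/\alpha-\beta}.$$
The remaining part $f^{(n)}=(W-p)\mathbf 1_{[0,S'\wedge V)}$ vanishes outside a bounded deterministic interval. By (3.4), $T^{-1}E\|f^{(n)}\|_T^2$ has a finite limit. By Minkowski's inequality, the upper and lower limits of $\sqrt{v(T)/T}$ differ by at most $Kn^{1/\alpha-\beta/2}$, which tends to zero with $n$. The limit is positive by Lemma 4.3. ∎

### 4.5 An anticipating construction

To gain the logarithm, long lifetimes are reserved for sources whose cycles happen to be unusually short. Such sources are selected by a change of measure that preserves the mean of $Y$.

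**Lemma 4.6.** *For all large $k$ there is a law $Q_k$ for $W$ such that $Q_k\le K2^kP_W$ and*
$$E_{Q_k}\|(W-p)\mathbf 1_{[0,z)}\|_T^2\le KT2^k\big((2^k/k)^{1/\alpha}\wedge T\big)^{2-\alpha}$$
*for $0<z\le2^k$ and $T\ge T_0$. The constants $K$ and $T_0$ do not depend on $k$.*

*Proof.* *One cycle.* For large $b$, put
$$y_b=E[Y;\tau>b],\qquad \mathcal A_b=\{b<\tau\le2b,\ Yy_b>0\},\qquad w_b=y_b/E[Y;\mathcal A_b],$$
with $w_b=0$ if $y_b=0$. Since $\ell_1>0$, we have $E[Y^+;b<\tau\le2b]\ge cb^{1-\alpha}$. The same holds for $Y^-$ if $\ell_2>0$. If $\ell_2=0$, then
$$E[Y^-;\tau>b]\le E[D;D>b/2]+\mu_2\bar F_1(b/2)=o(b^{1-\alpha}),$$
so $y_b>0$. In either case $0\le w_b\le K$ by (2.3).

Let $\varphi_b$ be the probability density, with respect to $F_1\times F_2$, proportional to $\mathbf 1\{\tau\le b\}+w_b\mathbf 1_{\mathcal A_b}$. Its normalizing constant is $1+O(b^{-\alpha})$. It vanishes when $\tau>2b$, and
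$$E[\varphi_bY]=0,\qquad\varphi_b\le K_0,\qquad E\varphi_b^4\le\exp(K_2b^{-\alpha}). \tag{4.3}$$

*Many cycles.* We have $P(\tau_1+\dots+\tau_n\le2^k)\le e^{2^k}(Ee^{-\tau})^n$. Choose $n_k=\lceil K_32^k\rceil$ so that $P(S_{n_k}\le2^k)\le e^{-2^k}$. Then take $b=K_4(2^k/k)^{1/\alpha}$, with $K_4$ so large that $\exp(K_2n_kb^{-\alpha})\le2^k$. Fix $s_*$ with $P(S_0\le s_*)\ge1/2$, and define
$$\Lambda_n=\frac{\mathbf 1\{S_0\le s_*\}}{P(S_0\le s_*)}\prod_{i=1}^n\varphi_b(U_i,D_i),\qquad\nu=n_k\wedge\min\{n:\Lambda_n>2^k\}.$$
Under $P_W$, the sequence $\Lambda_n$ is a martingale with mean one. Set $dQ_k=\Lambda_\nu\,dP_W$. This is a probability law, and $\Lambda_\nu\le K_02^k$. By (4.3), $E\Lambda_\nu^4\le E\Lambda_{n_k}^4\le16\cdot2^k$. Hence
$$Q_k(S_\nu\le2^k)\le Q_k(\Lambda_\nu>2^k)+Q_k(S_{n_k}\le2^k)\le2^{-3k}E\Lambda_\nu^4+K_02^ke^{-2^k}\le K4^{-k}.$$
By (3.5), this event contributes at most $KT$ to the expectation in the lemma. The interval $[0,S_0)$ also contributes at most $KT$.

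Under $Q_k$, on $\{i\le\nu\}$, cycle $i$ has conditional density $\varphi_b$ given the past. Apply Lemma 4.4 to the time $z\wedge S_\nu$, with $b_i=2b$ and
$$\rho_i=E[\varphi_bY;\tau\le2b\wedge T]\,/\,E[\varphi_b\tau;\tau\le2b\wedge T].$$
Since $\sum_iJ_i\le n_k$, its right side is at most $KT2^k(b\wedge T)^{2-\alpha}$. If $T\ge2b$, then $\rho=0$ by (4.3). Otherwise $|\rho_i|\le KT^{1-\alpha}$ by (2.3) and (4.3), and (3.5) gives
$$\|\rho\|_T^2\le K2^kT^{4-2\alpha}\le K2^kT^{3-\alpha}.$$
This proves the stated bound in both cases. ∎

### 4.6 Proof of main results

**Proof of Theorem 4.2.** Lemmas 4.3 and 4.5 prove everything except the upper bound in (a).

Suppose that laws $Q^z\le KzP_W$ are given, measurably in $z$, for all large $z$. Since $EV<\infty$, there is $z_0$ with $\int_{z_0}^\infty Q^z\,dG(z)\le P_W/2$. Hence
$$Q_*=\frac1{G(z_0)}\Big(P_W-\int_{z_0}^\infty Q^z\,dG(z)\Big) \tag{4.4}$$
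is a probability law. Draw $V$ from $G$. Then draw $W$ from $Q^V$ if $V>z_0$, and from $Q_*$ otherwise. The marginal law of $W$ is $P_W$, so this is a coupling. Sessions with $V\le z_0$ contribute at most $z_0^2T$ to $v(T)$.

Take $Q^z=Q_k$ for $2^{k-1}<z\le2^k$. Let $k_T$ be the least $k$ with $2^k/k\ge T^\alpha$, so that $2^{k_T}$ has order $T^\alpha\log T$. By Lemma 4.6 and (3.1),
$$\frac{v(T)}T\le K+K\sum_{1\le k<k_T}2^{k(2/\alpha-\beta)}k^{1-2/\alpha}+KT^{2-\alpha}\sum_{k\ge k_T}2^{k(1-\beta)}.$$
The last term is $O(T^{2-\alpha\beta}(\log T)^{1-\beta})$. If $\alpha\beta<2$, the first sum has the order of its final term, which obeys the same bound. If $\alpha\beta=2$, it equals $\sum_{k<k_T}k^{1-\beta}=O((\log T)^{2-\beta})$. If $\alpha\beta>2$, it is bounded. Thus $v(T)=O(\Phi(T))$. ∎

**Proof of Theorem 4.1.** *Necessity.* By Lemma 4.1, a coupling with Hurst parameter $H$ has $\log v(T)/\log T\to2H$. Theorem 4.2(a) gives $H\ge H_*$. By (3.5),
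$$v(T)\le TE[V(V\wedge T)]=O(T^{3-\beta}),$$
so $H\le(3-\beta)/2$.

*Sufficiency.* Write $H=(3-\gamma)/2$, where $\beta\le\gamma\le\alpha\beta\wedge2$. Put $r=1$ if $\gamma=\alpha\beta\wedge2$, and $r=0$ otherwise. Suppose that $\Theta$ is bounded, that $\zeta\ge0$, and that
$$E[\Theta^2;\zeta>t]\sim ct^{-\gamma}(\log t)^r. \tag{4.5}$$
Then (3.4) and integration give
$$E\|\Theta\mathbf 1_{[0,\zeta)}\|_T^2=2\int_0^T(T-x)\int_x^\infty E[\Theta^2;\zeta>t]\,dt\,dx\sim\begin{cases}cT^{3-\gamma}(\log T)^r,&\gamma<2,\\ cT(\log T)^2,&\gamma=2.\end{cases} \tag{4.6}$$
This function is regularly varying with index $2H$, and its ratio to $\Psi(T)$ tends to infinity. We construct couplings whose variance is asymptotic to a positive multiple of it. Lemma 4.1 then applies.

For general $G$, put $\chi(z)=z^{\beta-\gamma}(\log z)^r$, which lies in $[0,1]$ for large $z$. For $2^{k-1}<z\le2^k$, let
$$Q^z=(1-\chi(z))\,Q_k+\chi(z)\,P_W(\,\cdot\mid W(0)=1,\ \xi>z).$$
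By (2.2), $Q^z\le KzP_W$, so (4.4) yields a coupling. Put $\zeta=V$. Let $\Theta=q$ when the second component is used, and $\Theta=0$ otherwise. Integration by parts in $\int_t^\infty\chi\,dG$ gives (4.5). Sessions using the second component have $f=\Theta\mathbf 1_{[0,\zeta)}$ and contribute (4.6). All other sessions contribute $O(\Phi(T))$, as in the preceding proof.

Now assume (3.2). Let $\eta>0$ be independent of $W$, with a bounded density asymptotic to a positive multiple of $t^{\alpha-\gamma-2}(\log t)^r$. This is possible because $\gamma+1-\alpha>0$. Put
$$\zeta=\xi\wedge\eta,\qquad\Theta=W(0)-p,\qquad V'=\zeta+t_* .$$
Then $V'$ is a stopping time, and (4.5) holds by (2.2). For this lifetime, $f-\Theta\mathbf 1_{[0,\zeta)}$ vanishes outside an interval of length $t_*$. By (3.5) and Minkowski's inequality, the variance is asymptotic to (4.6).

The distribution $G_1$ of $V'$ is carried by $[t_*,\infty)$. By (2.2), its density is bounded and is $O(t^{-\gamma-1}(\log t)^r)=O(t^{-\beta-1})$. For small $\varepsilon>0$, condition (3.2) therefore allows us to write
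$$G=\varepsilon G_1+(1-\varepsilon)G_2,$$
where $G_2$ is a distribution that again satisfies (3.1) and (3.2). Toss an independent coin. With probability $\varepsilon$ use $V'$, and otherwise use the inspection rule for $G_2$. This coupling is causal, and its variance is asymptotic to $\varepsilon$ times (4.6).

The last assertion of the theorem follows from Lemmas 4.1 and 4.5. ∎

**Proof of Theorem 4.3.** Let $u_k=e^{\sqrt k}$, so that $u_{k+1}-u_k\sim u_k/(2\log u_k)$. Choose $k_0$ such that these gaps exceed 2 for $k\ge k_0$. For each $k\ge k_0$, let $G$ spread mass $u_{k_0}^\beta(u_k^{-\beta}-u_{k+1}^{-\beta})$ uniformly over $[u_k,u_k+1]$. Its density is bounded, and (3.1) holds because $u_{k+1}/u_k\to1$.

Suppose that $[s,s+T]\subset[u_k+1,u_{k+1}]$. A session alive at age $s$ is then almost surely alive at age $s+T$. For a causal coupling, $\{V>s\}\in\mathcal F_s$, so Lemma 4.2 with $x=\delta T$ gives
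$$E\Big(\int_s^{s+T}f(u)\,du\Big)^2\ge c\,\bar G(s)\,T^{3-\alpha}.$$
If $u_k\ge KT\log T$ with $K$ large, such values of $s$ fill at least half of $[u_k,u_{k+1}]$. Summing over these $k$,
$$v(T)\ge cT^{3-\alpha}\int_{2KT\log T}^\infty s^{-\beta}\,ds\ge cT^{4-\alpha-\beta}(\log T)^{1-\beta}.$$
The assertion about Hurst parameters follows from this bound, Lemma 4.1 and the bound $v(T)\ge cT$. ∎

## 5 Weak convergence

**Theorem 5.1.** *If a coupling has Hurst parameter $H$, then both limits in (3.3), with $a(T)=\sqrt{v(T)}$ and $\sigma=1$, hold weakly in $C[0,\infty)$ with the locally uniform topology.*

*Proof.* Only tightness remains. A family of continuous processes vanishing at zero is tight if some fixed absolute moment of its increments over length $u\le1$ is at most $Ku^{1+\varepsilon}$, with $\varepsilon>0$ [Billingsley (1968), Theorem 12.3].

For the first limit, the increments of $R_\lambda/\sqrt\lambda$ have second moment $v(u)\le u^2EV$, by (3.5).

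For the second limit, $v$ has index $2H\ge1$. Potter's bounds [Bingham, Goldie and Teugels (1987), Theorem 1.5.6] provide $x_0$ such that $v(Tu)/v(T)\le2u^{1/2}$ whenever $u\le1$ and $Tu\ge x_0$. If $Tu<x_0$, then $v(Tu)\le KTu$, while $v(T)\ge cT$ for large $T$. So $v(Tu)/v(T)\le Ku^{1/2}$ for all $u\le1$. The increments of $Z(T\,\cdot)/\sqrt{v(T)}$ are Gaussian, and their sixth moments are therefore at most $Ku^{3/2}$. ∎

## 6 Numerical illustration

The gain over independent lifetimes is positive exactly when $\alpha+\beta<3$. It equals $(\alpha-1)(\beta-1)/2$ when $\alpha\beta\le2$. In general, put $w=\sqrt{\alpha\beta\wedge2}$. Then $(\alpha+\beta-1)\wedge2\ge2w-1$, and so
$$H_{\rm ind}-H_*=\frac{w^2-\big((\alpha+\beta-1)\wedge2\big)}2\le\frac{(w-1)^2}2\le\frac32-\sqrt2\approx0.086 .$$
Equality holds at $\alpha=\beta=\sqrt2$. Table 1 evaluates the formulas. Its first two rows use the tail indices simulated by Rolls (2010).

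**Table 1.** Theoretical Hurst parameters under random centering.

| $\alpha$ | $\beta$ | Least possible | Independent lifetimes | Greatest possible |
|---|---|---|---|---|
| 1.4 | 1.2 | 0.660 | 0.700 | 0.900 |
| 1.4 | 1.8 | 0.500 | 0.500 | 0.600 |
| 1.4 | 1.5 | 0.500 | 0.550 | 0.750 |
| $\sqrt2$ | $\sqrt2$ | 0.500 | 0.586 | 0.793 |

## 7 Conclusions

For power tails with indices in $(1,2)$, the laws of the source and the lifetime confine the randomly centered Hurst parameter to an interval, and every point of that interval occurs. Unfavorable dependence cancels the reduction entirely. Favorable dependence moves the boundary of the Brownian region from the line $\alpha+\beta=3$ to the hyperbola $\alpha\beta=2$, and no dependence moves it further. For Pareto lifetimes with $\alpha\beta>2$, a timeout that grows with the session age is enough to give a Brownian limit.

Several questions remain. Theorem 4.2 determines orders of growth but not the best constants. The couplings built in Section 4.6 to give a limit at $H_*$ exceed those orders by logarithmic factors. When $\alpha\beta\le2$, we have not shown that the variance of the inspection rule itself is regularly varying. Slowly varying factors in the tails, and the limits taken in the reverse order, have also not been treated.

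## References

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* **25**, 362–366.

Bayraktar, E. and Miller, C. W. (2019). Distribution-constrained optimal stopping. *Math. Finance* **29**, 368–406.

Beiglböck, M., Eder, M., Elgert, C. and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Related Fields* **172**, 71–101. arXiv:1612.01488.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

D'Auria, B. and Resnick, S. I. (2008). The influence of dependence on data network models. *Adv. in Appl. Probab.* **40**, 60–94.

Faÿ, G., González-Arévalo, B., Mikosch, T. and Samorodnitsky, G. (2006). Modeling teletraffic arrivals by a Poisson cluster process. *Queueing Syst.* **54**, 121–140.

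Hohn, N., Veitch, D. and Abry, P. (2003). Cluster processes: a natural language for network traffic. *IEEE Trans. Signal Process.* **51**, 2229–2244.

Kurtz, T. G. (1996). Limit theorems for workload input models. In *Stochastic Networks: Theory and Applications.* Oxford University Press.

Leipus, R., Pilipauskaitė, V. and Surgailis, D. (2023). Aggregation of network traffic and anisotropic scaling of random fields. *Theory Probab. Math. Statist.* **108**, 77–126. arXiv:2112.01893.

Mikosch, T., Resnick, S., Rootzén, H. and Stegeman, A. (2002). Is network traffic approximated by stable Lévy motion or fractional Brownian motion? *Ann. Appl. Probab.* **12**, 23–68.

Mikosch, T. and Samorodnitsky, G. (2007). Scaling limits for cumulative input processes. *Math. Oper. Res.* **32**, 890–918.

Pilipauskaitė, V. and Surgailis, D. (2016). Anisotropic scaling of the random grain model with application to network traffic. *J. Appl. Probab.* **53**, 857–879. arXiv:1510.07423.

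Rolls, D. A. (2010). Reduced long-range dependence combining Poisson bursts with on–off sources. *Braz. J. Probab. Stat.* **24**, 479–501. arXiv:1106.0617.

Taqqu, M. S., Willinger, W. and Sherman, R. (1997). Proof of a fundamental result in self-similar traffic modeling. *Comput. Commun. Rev.* **27**, 5–23.
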